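# Summed Log Odds Cannot Give Uniformly Shrinking 90% Confidence Sets for a Two-Component Cauchy Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

The `ACORE` method of Dalmasso, Izbicki and Lee builds confidence sets by summing learned log odds over the observations and calibrating a critical value at each parameter. Validity comes from the calibration, and the size of the set depends on the classifier. We ask what the best possible odds function could achieve. For mixtures of two Cauchy distributions with unrestricted locations and scales, we prove that no odds function gives uniformly shrinking 90% confidence sets. For every sample size $n$, and all fixed odds and critical values with 90% coverage, there is a parameter at which, with probability above 1%, the set contains a distribution more than $\varepsilon_0$ from the truth in total variation. The constant $\varepsilon_0>0$ is absolute. In the same model, odds ratios that depend jointly on two parameters give radius $O(n^{-1/2})$. We also prove nearly sharp bounds for sets that must tolerate one outlier. For $d$ binary features, summed scores then need a sample size nearly linear in $d$ to give simultaneous intervals of small fixed width, whereas order $\log d$ observations suffice for Bonferroni intervals.

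## 1. Introduction

In likelihood-free inference (LFI), a model $\{F_\theta:\theta\in\Theta\}$ is available only through a simulator. Dalmasso et al. (2020) proposed `ACORE` as a route to frequentist confidence sets in this setting. A classifier estimates the odds $\widehat{\mathbb O}(x;\theta)$ that an observation came from $F_\theta$ and not from a reference distribution. These odds replace the density in the likelihood ratio test, and quantile regression supplies the critical values. For finite $\Theta$, they show that the critical values can be estimated consistently for any fixed odds, and that a consistent classifier recovers the power of the likelihood ratio test.

Because any odds function can be calibrated, one is free to use a deliberately inaccurate one. This matters in irregular models, where the exact likelihood behaves badly and a smoothed or penalized likelihood may do better. The limit of the method is therefore set by the best function of $(x,\theta)$, which need not be the true odds. One might hope that, whenever a model admits valid confidence sets of small radius, some odds function produces them.

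We show that this fails in a correctly specified model with five parameters. There are three results.

1. **An impossibility theorem.** For two-component Cauchy mixtures, no fixed odds and critical values give 90% confidence sets whose radius shrinks uniformly over the model (Theorem 3.1). The odds may depend on $n$ and may be designed with full knowledge of the model. We assume no smoothness, boundedness or moments.
2. **A pairwise alternative.** In the same model, an odds ratio that does not factor into two singly parametrized odds gives radius $O(n^{-1/2})$ (Proposition 3.2). This construction is classical, and it shows that the factorization is what fails.
3. **Quantitative bounds.** For sets that tolerate one outlier, the required sample size is bounded below by the length of martingales in the model, up to a logarithm (Theorem 3.3). The bound is sharp up to that logarithm in two examples (Sections 4 and 5).

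### 1.1. Related Work

Dalmasso et al. (2024) extended `ACORE` with the `BFF` statistic, which averages the odds over the parameter space, and bounded its power in terms of the error in the odds. Cabezas et al. (2024) gave conformal methods for the calibration step. Zhao (2026) proved lower bounds on the simulation cost of honest critical values with nuisance parameters. These papers study the error made in learning or calibrating a given statistic. Our obstruction remains with unlimited simulations.

Failures of particular criteria are well known. Kiefer and Wolfowitz (1956) observed that a mixture with free scales has an unbounded likelihood. For normal mixtures, constraints and penalties restore consistency at each fixed parameter (Hathaway, 1985; Chen et al., 2008). Birgé and Massart (1993) showed that minimum contrast estimators can have suboptimal rates in large nonparametric classes.

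Methods based on pairwise tests avoid many of these problems (Le Cam, 1973; Birgé, 1983; Yatracos, 1985; Devroye and Lugosi, 2001; Baraud et al., 2017). Park et al. (2023) use such tests to build confidence sets under misspecification. In LFI, doubly parametrized classifiers appear in Cranmer et al. (2015).

**Novelty.** The negative results above concern a specified criterion, and leave open that a better one exists. Theorem 3.1 excludes all criteria that are sums over observations, in one fixed parametric model and without contamination. We know of no earlier result of this kind for confidence sets.

The proofs borrow the hyperbolic geometry of the Cauchy family (McCullagh, 1996), Lindeberg's replacement method, and the idea of a Harnack chain. Theorem 3.3 uses the inequality of Feige (2006), with the constant of Garnett (2020), and a chain of Wright–Fisher type. The idea that long martingales obstruct uniform convexity comes from Banach space theory (Pisier, 1975).

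**Notation.** The data $\mathcal D=(X_1,\dots,X_n)$ are i.i.d. from $F_\theta$. We write $\mathrm{TV}$ for total variation distance. For $c=\mu+i\sigma$ in the upper half-plane $\mathbb H$, let $K_c$ be the Cauchy distribution with location $\mu$ and scale $\sigma$. The hyperbolic distance on $\mathbb H$, with curvature $-1$, is $d_{\mathbb H}$. The letter $C$ without a subscript denotes an absolute constant that may change between occurrences.

## 2. Confidence Sets from Summed Scores

**Additive sets.** A family of *scores* consists of one measurable real-valued function $s_\theta(x)$ for each $\theta$. Put $S_\theta(\mathcal D)=\sum_{i=1}^n s_\theta(X_i)$. We call a confidence set *additive* if

$$R(\mathcal D)=\{\theta:\ S_\theta(\mathcal D)\ge \Phi(\mathcal D)\}\tag{1}$$

for some scores and some threshold $\Phi(\mathcal D)\in[-\infty,\infty]$. The threshold is an arbitrary function of the data.

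**`ACORE` sets are additive.** With odds in $(0,\infty)$ and real critical values $C_\theta$, `ACORE` retains $\theta$ when

$$\inf_{\theta_1}\ \sum_{i=1}^n\log\frac{\widehat{\mathbb O}(X_i;\theta)}{\widehat{\mathbb O}(X_i;\theta_1)}\ \ge\ C_\theta .$$

This is (1) with $s_\theta=\log\widehat{\mathbb O}(\cdot\,;\theta)-C_\theta/n$ and $\Phi=\sup_{\theta_1}\sum_i\log\widehat{\mathbb O}(X_i;\theta_1)$.

Replacing the supremum by the logarithm of an averaged product of odds gives `BFF` with a nonatomic prior. Highest posterior density regions are also additive, as are level sets of penalized likelihoods and of M-estimation criteria. Wald-type sets such as those of Masserano et al. (2023) need not be.

**Accuracy.** Let $\Delta(P,Q)=\sup_{B\in\mathcal B}|P(B)-Q(B)|$ for a class $\mathcal B$ of events. Unless stated otherwise, $\Delta=\mathrm{TV}$. We call $R$ *$\varepsilon$-accurate* if, for every $\theta$,

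$$\mathbb P_\theta\Big[\theta\in R(\mathcal D)\ \text{ and }\ \Delta(F_\theta,F_{\theta'})\le\varepsilon\ \text{ for all }\theta'\in R(\mathcal D)\Big]\ge 0.89. \tag{2}$$

Inner probability is used if the event is not measurable. A 90% confidence set whose radius about the truth is at most $\varepsilon$ with probability 0.99 satisfies (2). We call $R$ *resistantly $\varepsilon$-accurate* if (2) holds whenever $X_1$ is replaced by an arbitrary fixed point.

The scores in (2) are fixed. For a trained procedure, the probability is conditional on the classifier and the estimated critical values.

## 3. The Limits of Singly Parametrized Odds

### 3.1. An Impossibility Theorem

Consider the model

$$\mathcal M=\{\,wK_a+(1-w)K_b:\ w\in[0,1],\ a,b\in\mathbb H\,\}.$$

**Theorem 3.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $n\ge1$, no additive confidence set is $\varepsilon_0$-accurate on $\mathcal M$, or on any model containing $\mathcal M$.*

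Suppose, then, that an `ACORE` set has coverage at least $1-\alpha$ everywhere, with $\alpha\le0.1$. At some parameter it contains a distribution more than $\varepsilon_0$ from the truth, with probability greater than $0.11-\alpha$. This parameter depends on $n$ and on the odds, so the theorem is compatible with consistency at each fixed parameter.

The proof is in Supplementary Material A. It studies the *margin* by which the scores separate two distributions, and follows this margin as one component becomes narrow.

1. Under a single Cauchy distribution, the scores must reject every mixture that puts a narrow spike of appreciable weight on an observation. This bounds the scores of such spikes from above, uniformly in their width.
2. When a spike is real, its score must beat those of all much wider spikes. The scores therefore approach their upper envelope as the spike narrows, and margins between neighboring spikes tend to zero.
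3. Margins at statistically indistinguishable distributions control one another. The vanishing margins can thus be carried back to two fixed Cauchy distributions, whose margin is positive.

Most of the work goes into handling arbitrary scores at a fixed confidence level. Each score can be uncontrolled on a set of probability of order $1/n$, and these sets must not accumulate along the long chains of comparisons.

### 3.2. Confidence Sets via Pairwise Odds

For distinct members of $\mathcal M$, the difference of densities $f_{\theta_0}-f_{\theta_1}$ is a rational function whose numerator has degree at most six. Let $\chi_{\theta_0,\theta_1}$ be the right-continuous version of its sign, taken to be zero if the densities coincide. Define the log odds ratio

$$\omega(x;\theta_0,\theta_1)=\chi_{\theta_0,\theta_1}(x)-\tfrac12\int\chi_{\theta_0,\theta_1}\,d(F_{\theta_0}+F_{\theta_1}).$$

This is the centered decision of the ideal pairwise classifier, as in Yatracos (1985).

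**Proposition 3.2.** *Let $u_n=\sqrt{\log(2/\alpha)/(2n)}+1/n$ and*

$$R(\mathcal D)=\Big\{\theta_0:\ \inf_{\theta_1}\sum_{i=1}^n\omega(X_i;\theta_0,\theta_1)\ge-12nu_n\Big\}.$$

*Under every member of $\mathcal M$, with probability at least $1-\alpha$, this set contains the truth and lies within total variation distance $24u_n$ of it. The same holds if one observation is replaced.*

The statistic has the same form as that of `ACORE`. The only difference is that $\omega$ is not of the form $s_{\theta_0}-s_{\theta_1}$.

The proof also shows that total variation is at most six times the Kolmogorov distance on $\mathcal M$. Hence Theorem 3.1 rules out additive 90% confidence bands of uniformly vanishing width for a continuous distribution function.

### 3.3. How Many Observations Are Needed?

Theorem 3.1 uses components of arbitrarily small scale. If the set must tolerate one outlier, we obtain a bound that also applies to compact and finite models.

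**Theorem 3.3.** *Let $n\ge2$ and $\varepsilon>0$. Let $M_0,\dots,M_J$ be a martingale of probability distributions that takes finitely many values, with $M_0$ deterministic and $\Delta(M_j,M_{j-1})\ge17\varepsilon$ almost surely for each $j$. Suppose that every mixture of three of its values lies within total variation distance $\min\{\varepsilon,1/(200n)\}$ of a member of the model. If some additive set is resistantly $\varepsilon$-accurate for $\Delta$, then*

$$J\le Cn\log n .$$

## 4. Toy Example: Simultaneous Intervals

Let the model consist of all distributions on $\{-1,1\}^d$. Let $\Delta$ be the largest difference between the $d$ marginal probabilities. Accuracy then means that the confidence set yields short simultaneous intervals for these probabilities.

**Corollary 4.1.** *For $n,d\ge2$, let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which a resistantly $\varepsilon$-accurate additive set exists. Then*

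$$\frac1C\min\Big\{1,\sqrt{\frac{d}{n\log n}}\Big\}\ \le\ \varepsilon^*\ \le\ C\sqrt{\frac dn}.$$

*Without additivity, resistant accuracy $C\sqrt{(\log d)/n}$ is attainable.*

Likelihood regions are typically close to ellipsoids, which have long coordinate projections. The corollary shows that, under resistance, no choice of nonlinear scores and critical values improves the ellipsoidal rate by more than a factor of order $\sqrt{\log n}$.

## 5. Resonances in High Energy Physics

The Cauchy density is the nonrelativistic Breit–Wigner line shape. Thus $\mathcal M$ is an idealized model for two resonances of unknown mass and width. In practice the widths are restricted to a range, and we can quantify what this restriction buys.

Let $\mathcal M_L$ consist of mixtures of three Cauchy distributions whose parameters satisfy $d_{\mathbb H}(c,i)\le L$. The widths then range from $e^{-L}$ to $e^{L}$. In the proof, the third component acts as a fixed background.

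**Corollary 5.1.** *For $L\ge2$, let $n^*$ be the least $n\ge2$ for which some additive set is resistantly $0.01$-accurate on $\mathcal M_L$. Then*

$$\frac{L}{C\log L}\le n^*\le CL .$$

*The upper bound is attained by a level set of the exact likelihood ratio.*

The exact likelihood pays a look-elsewhere cost of order $L$ for scanning over masses and widths. Among resistant sets, no other odds function reduces this cost by more than a logarithmic factor. The construction of Proposition 3.2, with ten sign changes in place of six, needs a sample size that does not depend on $L$.

## 6. Conclusions

Parametrizing the odds by a single parameter loses nothing when the goal is to reproduce the likelihood ratio. When the goal is a confidence set of small radius, it can turn a root-$n$ problem into one with no uniformly consistent solution.

The results concern worst-case radius, and do not bound average volume or average power. They treat the trained scores as fixed, so they do not exclude guarantees averaged over random training. We have not optimized $\varepsilon_0$ or the probability 0.89 in (2). The proof of Theorem 3.1 uses bounded likelihood ratios between nearby Cauchy distributions, and we do not know whether the theorem holds for Gaussian mixtures. We also leave open whether Theorem 3.3 holds without resistance.

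## References

- Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
- Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.
- Cabezas, L., Soares, G., Ramos, T., Stern, R., and Izbicki, R. (2024). Conformal calibration of statistical confidence sets. arXiv:2411.19368.
- Chen, J., Tan, X., and Zhang, R. (2008). Inference for normal mixtures in mean and variance. *Statist. Sinica* 18.
- Cranmer, K., Pavez, J., and Louppe, G. (2015). Approximating likelihood ratios with calibrated discriminative classifiers. arXiv:1506.02169.
- Dalmasso, N., Izbicki, R., and Lee, A. B. (2020). Confidence sets and hypothesis testing in a likelihood-free inference setting. *ICML*. arXiv:2002.10399.
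- Dalmasso, N., Masserano, L., Zhao, D., Izbicki, R., and Lee, A. B. (2024). Likelihood-free frequentist inference. *Electron. J. Stat.* 18. arXiv:2107.03920.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35.
- Garnett, B. (2020). Small deviations of sums of independent random variables. *J. Combin. Theory Ser. A* 169. arXiv:1804.01529.
- Hathaway, R. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* 13.
- Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
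- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Masserano, L., Dorigo, T., Izbicki, R., Kuusela, M., and Lee, A. B. (2023). Simulator-based inference with WALDO. *AISTATS*.
- McCullagh, P. (1996). Möbius transformation and Cauchy parameter estimation. *Ann. Statist.* 24.
- Park, B., Balakrishnan, S., and Wasserman, L. (2023). Robust universal inference for misspecified models. arXiv:2307.04034.
- Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.* 20.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
- Zhao, R. (2026). Naive and honest critical values for simulation-based tests with nuisance parameters. arXiv:2612.03703.

---

# Supplementary Material

## A. Proof of Theorem 3.1

### A.1. Set-up

**Lemma A.1.** *Let $\lambda=d_{\mathbb H}(c,c')$.*

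*(i) $K_{c'}\le e^{\lambda}K_c$, and so $\mathrm{TV}(K_c,K_{c'})\le\lambda$.*

*(ii) If $\lambda\le1$, then $\mathrm{TV}(K_c,K_{c'})\ge\lambda/5$.*

*(iii) If $z_1,\dots,z_m$ are equally spaced on the hyperbolic circle of radius $\lambda\le1$ about $c$, then $\mathrm{TV}(m^{-1}\sum_jK_{z_j},K_c)\le2(\lambda/2)^m$.*

*Proof.* The Cauchy density is the Poisson kernel of $\mathbb H$. Map $\mathbb H$ conformally onto the unit disc, sending $c$ to $0$. Then $K_c$ becomes the uniform distribution on the circle, and $K_{c'}$ has relative density

$$1+2\sum_{k\ge1}q^k\cos k(\varphi-\varphi_0),\qquad q=\tanh(\lambda/2).$$

Its maximum is $(1+q)/(1-q)=e^\lambda$, which gives (i). Integrating $\cos(\varphi-\varphi_0)$ gives $\mathrm{TV}\ge q/2$, and hence (ii). Averaging over the $z_j$ removes every frequency that is not a multiple of $m$, which gives (iii). ∎

Let $r>0$ be a sufficiently small absolute constant, and put

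$$w_0=r/10,\qquad \varepsilon_0=r^2/100,\qquad \rho=5r,\qquad \delta=r^3/n .$$

Suppose that an $\varepsilon_0$-accurate additive set exists. Choose one parameter for each distribution in $\mathcal M$, and write $\theta(w,a,b)$ for the parameter of $wK_a+(1-w)K_b$.

Call two parameters *far* if their distributions are more than $\varepsilon_0$ apart. By (1) and (2), for each $\theta$ there is a measurable set $A_\theta\subset\mathbb R^n$ with $\mathbb P_\theta(A_\theta)\ge0.89$ such that

$$S_\theta>S_{\theta'}\quad\text{on }A_\theta,\quad\text{for all }\theta'\text{ far from }\theta. \tag{3}$$

By taking the union of its permutations, we may assume that $A_\theta$ is symmetric.

Far parameters have disjoint sets $A_\theta$. Applying this to a pair at distance $2\varepsilon_0$ gives $0.78\le2n\varepsilon_0$, that is, $n\ge39/r^2$. Taking $r$ small therefore also makes $n$ large. From now on $n$ is fixed.

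The *rate* of a set $Y$ under $F$ is $nF(Y)$. If this rate is at most $\lambda\le1$, then $X_2,\dots,X_n$ all avoid $Y$ with probability at least $(1-\lambda/n)^{n-1}\ge e^{-\lambda}$.

Call $F$ and $F'$ *close* if, for all measurable $Y$,

$$|F(Y)-F'(Y)|\le\rho\big(\min\{F(Y),F'(Y)\}+1/n\big).$$

By Lemma A.1(i), this holds if $F'$ is obtained from $F$ by moving each component a hyperbolic distance at most $4r$, and then changing the result by at most $\delta$ in total variation. Integrating over level sets shows that close distributions satisfy

$$\Big|\int\phi\,d(F-F')\Big|\le\rho\Big(\int|\phi|\,dF+\frac{2\|\phi\|_\infty}{n}\Big). \tag{4}$$

### A.2. Exceptional Sets and Margins

Define the exceptional set

$$Z_\theta=\{x:\ \mathbb P_\theta[(x,X_2,\dots,X_n)\in A_\theta]<0.51\}.$$

**Lemma A.2.** *The rate of $Z_\theta$ under $F_\theta$ is less than $1/3$.*

*Proof.* Otherwise, since $F_\theta$ has no atoms, there is a subset $Y\subset Z_\theta$ of rate exactly $1/3$. Let $N_Y$ count the observations in $Y$. Then

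$$0.173<1-e^{-1/3}-0.11\le\mathbb P_\theta(A_\theta,\ N_Y\ge1)\le\mathbb E_\theta[N_Y1_{A_\theta}]\le0.51/3=0.17,$$

a contradiction. ∎

For far parameters, define the directed and symmetric *margins*

$$t(\theta,\theta')=\sup_{x\notin Z_\theta}\{s_{\theta'}(x)-s_\theta(x)\},\qquad T(\theta,\theta')=\max\{t(\theta,\theta'),t(\theta',\theta)\}.$$

Thus $|s_\theta-s_{\theta'}|\le T(\theta,\theta')$ outside $Z_\theta\cup Z_{\theta'}$.

If $x\notin Z_\theta$, then (3) shows that $\sum_{i\ge2}(s_\theta-s_{\theta'})(X_i)$ exceeds $s_{\theta'}(x)-s_\theta(x)$ with probability at least 0.51. Hence the margins are finite, and

$$\mathbb P_\theta\Big[\sum_{i=2}^n(s_\theta-s_{\theta'})(X_i)\ge t(\theta,\theta')\Big]\ge0.51. \tag{5}$$

Call $\theta,\theta'$ *compatible* if they are far and the exceptional set of each has rate at most 0.35 under the other. Parameters that are both far and close are compatible.

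Compatible parameters have **positive** directed margins. Indeed, by (3) the set $\{s_{\theta'}>s_\theta\}$ has rate at least 0.89 under $F_{\theta'}$, so it is not contained in $Z_\theta$.

The next lemma prevents exceptional sets from accumulating.

**Lemma A.3.** *If $\theta,\theta',\theta''$ are pairwise compatible, then*

$$T(\theta,\theta'')\le n\{T(\theta,\theta')+T(\theta',\theta'')\}.$$

*Proof.* Let $M$ be the sum in braces. Outside $Z_{\theta'}\cup Z_{\theta''}$ we have $s_\theta-s_{\theta''}\le M$. Under $F_\theta$, the points $X_2,\dots,X_n$ avoid this set with probability at least $e^{-0.7}>0.49$. This event intersects the event in (5) for the pair $(\theta,\theta'')$, so $t(\theta,\theta'')\le(n-1)M$. Now exchange $\theta$ and $\theta''$. ∎

Write $[g]_u$ for the function $g$ clipped to $[-u,u]$.

**Lemma A.4.** *There is an absolute constant $c_0>0$, independent of $r$, with the following property. Let $\theta,\theta'$ be far and close, let $g=s_\theta-s_{\theta'}$, and let $0<u\le2T(\theta,\theta')$. If $\{|g|>u\}$ has rate at most 2 under $F_\theta$, then*

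$$\int[g]_u\,d(F_\theta-F_{\theta'})\ge c_0u/n .$$

*Proof.* Rescale so that $u=1$. Write $F,F'$ for the two distributions, $t=t(\theta,\theta')$, $t'=t(\theta',\theta)$ and $S=\sum_{i\ge2}g(X_i)$. Then $t+t'\ge1/2$, and (5) gives

$$\mathbb P_F(S\ge t)\ge0.51,\qquad \mathbb P_{F'}(S\le-t')\ge0.51 .$$

*Smoothing.* Let $Y=\{|g|>1\}$. Let $\mu$ and $v/n$ be the mean and variance of $g$ under $F$ conditioned on $Y^c$. Put $\ell=\max\{1/2,\sqrt{v/v_0}\}$, where $v_0$ is a large absolute constant. Fix a smooth nondecreasing function $\psi_0$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, and set $\psi(y)=\psi_0((y+t')/\ell)$.

We have $\mathbb E_{F'}\psi(S)\le0.49$. If $\ell=1/2$, then $\mathbb E_F\psi(S)\ge0.51$.

If $\ell>1/2$, condition on which observations fall in $Y$ and on their values. Except with probability $C/n$, at least $n/2$ observations remain. Their contributions are i.i.d., bounded by 1, and have variance $v/n$. The Berry–Esseen theorem gives

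$$\mathbb P_F(-t'\le S\le-t'+\ell)\le\frac{C(\ell+1)}{\sqrt v}+\frac Cn\le\frac{3C}{\sqrt{v_0}}+\frac Cn\le0.01 .$$

So $\mathbb E_F\psi(S)\ge0.50$. In both cases, $\mathbb E_F\psi(S)-\mathbb E_{F'}\psi(S)\ge0.01$.

*Replacement.* For every real $y$, write

$$\psi(y+g)=\psi(y+\mu)+\psi'(y+\mu)([g]_1-\mu)+\phi_y .$$

By Taylor's formula, $|\phi_y|\le C\{1_Y+1_{Y^c}(g-\mu)^2/\ell^2\}$. Thus $\|\phi_y\|_\infty\le C$ and $\int|\phi_y|\,dF\le C(2+v_0)/n$. By (4), $|\int\phi_y\,d(F-F')|\le C\rho/n$.

Now change the laws of the $n-1$ observations from $F'$ to $F$ one at a time. At each step, take $y$ to be the sum of the other terms. Since $0\le\psi'\le C$, we obtain

$$0.01\le\kappa\int[g]_1\,d(F-F')+C\rho\qquad\text{for some }\kappa\in[0,Cn].$$

For small $r$ we have $C\rho\le0.005$, and the lemma follows. ∎

### A.3. Transporting Margins

A *sheet* is a family of parameters $(\theta(c))_{c\in\mathbb H}$ in $\mathcal M$ with $F_{\theta(c)}=vK_c+(1-v)H$, for a fixed weight $v\ge w_0$ and a fixed distribution $H$. Two sheets $\theta,\tilde\theta$ are *adjacent* if $\mathrm{TV}(F_{\theta(c)},F_{\tilde\theta(c)})\le\delta$ for all $c$. Two points $c,c'\in\mathbb H$ are *linked* if $r\le d_{\mathbb H}(c,c')\le3r$.

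Parameters at linked points, on the same sheet or on adjacent sheets, are close. They are also far, because their distance is at least $w_0r/5-\delta>\varepsilon_0$.

**Lemma A.5.** *For each linked pair $(c,c')$ there is a finite set $\mathcal L$ of linked pairs, all within distance $5r$ of $c$, such that any two adjacent sheets satisfy*

$$T(\tilde\theta(c),\tilde\theta(c'))+T(\tilde\theta(c),\theta(c'))\le Cn^3\max_{(e,e')\in\mathcal L}T(\theta(e),\theta(e')).$$

*The set $\mathcal L$ does not depend on the sheets.*

*Proof.* Choose $c^\circ$ at distance $2r$ from both $c$ and $c'$. Let $z_1,\dots,z_n$ be equally spaced on the circle of radius $r$ about $c$, and define $z'_1,\dots,z'_n$ in the same way about $c'$. Let $\mathcal L$ consist of the pairs $(z_j,c^\circ)$, $(z'_j,c^\circ)$ and $(c',c^\circ)$. Let $M$ be the maximum in the statement.

Abbreviate $\xi=\tilde\theta(c)$, $\theta_j=\theta(z_j)$ and $\theta^\circ=\theta(c^\circ)$. Let $m=\min_jT(\xi,\theta_j)$, attained at $j_0$. We claim that $m\le nM$.

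We may assume that $m>2M$. Put $u=2m$, $g=s_\xi-s_{\theta^\circ}$ and $g_j=s_\xi-s_{\theta_j}$. Outside $Z_{\theta_j}\cup Z_{\theta^\circ}$ we have $|g-g_j|\le M$. Hence $|g_j|\le m+2M\le u$ outside

$$Z_\xi\cup Z_{\theta_{j_0}}\cup Z_{\theta^\circ}\cup Z_{\theta_j},$$

a set of rate at most 1.4 under $F_\xi$. Lemma A.4 gives, for every $j$,

$$\int[g_j]_u\,d(F_\xi-F_{\theta_j})\ge c_0u/n .$$

The function $[g]_u-[g_j]_u$ is bounded by $2u$ everywhere, and by $M$ outside a set of rate at most 0.7. By (4),

$$\int[g]_u\,d(F_\xi-F_{\theta_j})\ge c_0u/n-\rho(M+6u/n).$$

Average over $j$. By Lemma A.1(iii) and adjacency, $F_\xi$ is within $2\delta$ of the average of the $F_{\theta_j}$. The averaged left side is therefore at most $4u\delta\le\rho u/n$. It follows that $(c_0-7\rho)u/n\le\rho M$. For small $r$ this gives $u\le nM$, which proves the claim.

Lemma A.3, applied to $\xi,\theta_{j_0},\theta^\circ$, now gives $T(\tilde\theta(c),\theta^\circ)\le2n^2M$. The same bound holds for $\tilde\theta(c')$. Two more applications of Lemma A.3, each with middle point $\theta^\circ$, finish the proof. ∎

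Iterating the lemma gives the following **chain bound**. Let $\theta^0,\dots,\theta^N$ be consecutively adjacent sheets, and let $c,c'$ be linked. For $1\le k\le N$,

$$T(\theta^k(c),\theta^k(c'))+T(\theta^k(c),\theta^{k-1}(c'))\le(Cn^3)^N\max_{(e,e')\in\mathcal L_N}T(\theta^0(e),\theta^0(e')). \tag{6}$$

Here $\mathcal L_N$ is a finite set of linked pairs within distance $5rN$ of $c$, and it does not depend on the sheets.

### A.4. Scores of Narrow Components Are Bounded

Fix linked points $b,b'$, and choose $b^*$ at distance $2r$ from both. Let $\theta^*$ be the parameter of $K_{b^*}$, and write $Z^*=Z_{\theta^*}$. Put

$$\theta_a=\theta(w_0,a,b),\qquad u_a=s_{\theta_a}-s_{\theta^*},\qquad \mathcal A=\{a\in\mathbb H:\ K_a(Z^*)\le1/n\}.$$

The set $\mathcal A$ is nonempty, since it contains $b^*$.

**Lemma A.6.** *There is a finite $M^*>0$ such that $u_a\le M^*$ outside $Z^*$ for all $a\in\mathcal A$.*

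*Proof.* Fix an even integer $N\ge1/\delta$. The sheets

$$\theta^k(c)=\theta(kw_0/N,\ a,\ c),\qquad 0\le k\le N, \tag{7}$$

are consecutively adjacent, and $\theta^0$ does not depend on $a$. Let $\xi_k=\theta^k(b)$ for even $k$ and $\xi_k=\theta^k(b')$ for odd $k$. By (6), the margins $T(\xi_k,\xi_{k-1})$ are bounded uniformly in $a$.

For $a\in\mathcal A$, each $\xi_k$ is compatible with $\theta^*$. Indeed, their distance is at least $2r/5-w_0>\varepsilon_0$, we have $F_{\theta^*}\le e^{2r}F_{\xi_k}/(1-w_0)$, and

$$nF_{\xi_k}(Z^*)\le e^{2r}/3+w_0\le0.335. \tag{8}$$

Lemma A.3 gives $T(\theta^*,\xi_k)\le n\{T(\theta^*,\xi_{k-1})+T(\xi_{k-1},\xi_k)\}$. Since $\xi_0$ does not depend on $a$ and $\xi_N=\theta_a$, the margin $T(\theta^*,\theta_a)$ is bounded on $\mathcal A$. ∎

### A.5. Margins Between Narrow Components Vanish

**Lemma A.7.** *There is a point $x_0\in\mathbb R$ such that, for every $D<\infty$, we have $T(\theta_a,\theta_{a'})\to0$ as $\sigma\to0$, uniformly over linked $a,a'$ within hyperbolic distance $D$ of $x_0+i\sigma$.*

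*Proof.* **The envelope.** Generate a sample from $\theta_a$ as follows. Draw $k\sim\mathrm{Bin}(n,w_0)$. Draw $x_1,\dots,x_k$ from $K_a$ and $y_1,\dots,y_{n-k}$ from $K_b$, and put these points in random order. If $k=0$, draw an extra point $x_1\sim K_a$ that is not part of the sample.

The law $Q$ of $e=(k,y_1,\dots,y_{n-k})$ does not depend on $a$. Put $k'=\max\{k,1\}$, and define

$$h_a(x,e)=k\,u_a(x)+\sum_{j=1}^{n-k}u_a(y_j),\qquad U_a=S_{\theta_a}-S_{\theta^*}.$$

Additivity gives

$$U_a(\mathcal D)=\frac1{k'}\sum_{i=1}^{k'}h_a(x_i,e). \tag{9}$$

Let $E$ be the set of those $e$ with no $y_j$ in $Z^*$. On $(\mathbb R\setminus Z^*)\times E$, let $\Psi$ be the essential supremum of the family $\{h_a:a\in\mathcal A\}$, with respect to the product of Lebesgue measure and $Q$. We may take $\Psi=\sup_lh_{a_l}$ for a sequence $(a_l)$ in $\mathcal A$, and each $h_a$ with $a\in\mathcal A$ is at most $\Psi$ almost everywhere. By Lemma A.6, $\Psi$ is finite. Extend it by zero to all other $(x,e)$.

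Choose $x_0\notin Z^*$ to be a Lebesgue point of $1_{Z^*}$, of every $\arctan u_{a_l}$, and of $\arctan\Psi(\cdot,e)$ for $Q$-almost every $e$. By Fubini's theorem, almost every point outside $Z^*$ qualifies. Put $\Psi_0=\Psi(x_0,e)$.

Take any sequence $\sigma\to0$ and any $a,a'$ as in the statement. At a Lebesgue point of a bounded function $f$, we have $\int|f-f(x_0)|\,dK_{x_0+i\sigma}\to0$. Also $K_a\le e^DK_{x_0+i\sigma}$. Hence $K_a(Z^*)\to0$, so $a\in\mathcal A$ eventually. Moreover, under $\theta_a$,

$$\Psi(x_i,e)\to\Psi_0\quad\text{and}\quad U_{a_l}(\mathcal D)\to h_{a_l}(x_0,e)$$

in probability, for every $i\le k'$ and every fixed $l$. The same statements hold for $a'$.

**The true score reaches the envelope.** Under $\theta_a$, on the event $\{e\in E\}$,

$$\max_{i\le k'}h_a(x_i,e)\le\Psi_0+o_P(1). \tag{10}$$

Each fixed $\theta_{a_l}$ is eventually far from $\theta_a$, because their distance tends to $w_0$. By (3), $U_a>U_{a_l}$ on $A_{\theta_a}$. Apply this to $l\le l_0$ and then let $l_0\to\infty$. We obtain $U_a\ge\Psi_0-o_P(1)$ on the event $\{e\in E,\ \mathcal D\in A_{\theta_a}\}$.

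By (9) and (10), each of the at most $n$ terms $h_a(x_i,e)$ then equals $\Psi_0+o_P(1)$ on that event. So, for every $\gamma>0$,

$$\mathbb P_{\theta_a}\Big[e\in E,\ \min_{i\le k'}h_a(x_i,e)<\Psi_0-\gamma\Big]\le0.11+o(1). \tag{11}$$

**Changing the sampling distribution.** Given $e\in E$, the event in (11) has probability $1-(1-q)^{k'}$, where $q=K_a\{x:h_a(x,e)<\Psi_0-\gamma\}$. Under $\theta_{a'}$, the number $q$ is replaced by one that is at most $e^{3r}q$. The function $q\mapsto1-(1-q)^{k'}$ is increasing, concave and zero at zero. Hence the event has probability at most $0.11e^{3r}+o(1)$ under $\theta_{a'}$.

Combine this with (9), and with (10) for $a'$. Eventually,

$$\mathbb P_{\theta_{a'}}\big[\mathcal D\text{ avoids }Z^*,\ S_{\theta_{a'}}-S_{\theta_a}>2\gamma\big]\le0.111. \tag{12}$$

The same holds with $a$ and $a'$ exchanged.

**From sums to margins.** Put $g=s_{\theta_{a'}}-s_{\theta_a}$, and suppose that $t(\theta_{a'},\theta_a)>2\gamma$. Consider the event that $X_2,\dots,X_n$ avoid $Z^*$ and $\sum_{i\ge2}g(X_i)>2\gamma$. By (5) and (8), its probability under $\theta_{a'}$ is at least $e^{-0.335}-0.49>0.225$. It is independent of $X_1$, so (12) gives

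$$F_{\theta_{a'}}(g\ge0)\le\frac{0.111}{0.225}+\frac{0.335}{n}<0.495 .$$

In the same way, $t(\theta_a,\theta_{a'})>2\gamma$ implies $F_{\theta_a}(g\le0)<0.495$. These two conclusions cannot both hold, because the two distributions are within $w_0<0.01$ in total variation.

One directed margin is therefore at most $2\gamma$, say $t(\theta_a,\theta_{a'})$. Then $g\le2\gamma$ outside $Z_{\theta_a}$. Under $\theta_{a'}$, the points $X_2,\dots,X_n$ avoid this set with probability at least $e^{-0.35}>0.49$. By (5), $t(\theta_{a'},\theta_a)\le2n\gamma$.

Thus $T(\theta_a,\theta_{a'})\le2n\gamma$ eventually. Since $n$ is fixed and $\gamma$ is arbitrary, the lemma follows. ∎

### A.6. The Contradiction

Let $a=x_0+i\sigma$, with $\sigma\to0$. We first show that every fixed linked pair $c,c'$ satisfies

$$T\big(\theta(w_0,a,c),\ \theta(w_0,a,c')\big)\to0. \tag{13}$$

Choose points $b=b_0,\dots,b_I=c,\dots,b_{I'}=c'$, independent of $\sigma$, with consecutive distances at most $\delta$. Take the part from $c$ to $c'$ along the geodesic, with $I'-I$ even. The sheets $\theta^k(\cdot)=\theta(w_0,\cdot\,,b_k)$ are consecutively adjacent, and Lemma A.7 applies to $\theta^0$.

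Choose $a',a''$ so that $a,a',a''$ are at distance $r$ from one another. For $I\le k\le I'$, let $\xi_k=\theta^k(a)$ if $k-I$ is even, and $\xi_k=\theta^k(a')$ otherwise. Let $\xi^\circ=\theta^I(a'')$. By (6) and Lemma A.7,

$$T(\xi^\circ,\xi_I)\to0\qquad\text{and}\qquad T(\xi_{k-1},\xi_k)\to0\quad(I<k\le I').$$

Each $\xi_k$ is close to $\xi^\circ$. It is also far from $\xi^\circ$ when $\sigma$ is small. To see this, restrict to the interval $|x-x_0|\le\sqrt\sigma$. Its mass tends to 1 under $K_a,K_{a'},K_{a''}$ and to 0 under each $K_{b_k}$. The distance is therefore at least $w_0r/5-o(1)>\varepsilon_0$.

Lemma A.3 and induction on $k$ give $T(\xi^\circ,\xi_k)\to0$. One more application, to $\xi_I,\xi^\circ,\xi_{I'}$, proves (13).

Finally, apply (6) to the sheets (7) in reverse order, from weight $w_0$ down to weight 0. The margin between the two fixed distributions $K_b$ and $K_{b'}$ is at most a constant times the largest of finitely many margins of the form (13). Neither the constant nor the pairs $(c,c')$ depend on $\sigma$. Letting $\sigma\to0$ shows that this margin is at most zero.

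But $K_b$ and $K_{b'}$ are compatible, so their margin is positive. This contradiction proves Theorem 3.1. ∎

## B. Proof of Proposition 3.2

Let $\widehat F$ be the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\|\widehat F-F\|_\infty>u)\le2e^{-2nu^2}$. So $\|\widehat F-F_\theta\|_\infty\le u_n$ with probability at least $1-\alpha$, even after one observation is replaced.

Each function $\omega(\cdot\,;\theta_0,\theta_1)$ is a step function with at most six jumps of size two. On the event above, its empirical mean is therefore within $12u_n$ of its mean under $F_\theta$, simultaneously for all pairs. Also,

$$\int\omega\,dF_{\theta_0}=\mathrm{TV}(F_{\theta_0},F_{\theta_1})=-\int\omega\,dF_{\theta_1}.$$

Taking $\theta_0=\theta$ shows that $\theta\in R$. If $\theta_0\in R$, taking $\theta_1=\theta$ gives $-12u_n\le-\mathrm{TV}(F_{\theta_0},F_\theta)+12u_n$. ∎

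## C. Proof of Theorem 3.3

In this section, two parameters are *far* if their $\Delta$-distance exceeds $\varepsilon$. We use Theorem 1.1 of Garnett (2020): if $Y_1,\dots,Y_m$ are independent and nonnegative with means at most 1, then $\mathbb P(\sum_iY_i<\sum_i\mathbb EY_i+1)\ge0.14$.

**Lemma C.1.** *Suppose that an additive set is resistantly $\varepsilon$-accurate, and let $\theta,\theta'$ be far. Then $g=s_\theta-s_{\theta'}$ is bounded. Moreover, $\int g\,dP>0$ for every $P$ with $\mathrm{TV}(P^{\otimes(n-1)},F_\theta^{\otimes(n-1)})\le0.02$.*

*Proof.* Put $S=\sum_{i\ge2}g(X_i)$ and $t=-\inf g$. For every $x$ we have $\mathbb P_\theta(g(x)+S>0)\ge0.89$. Hence $t<\infty$ and $\mathbb P_\theta(S\ge t)\ge0.89$. Exchanging the two parameters shows that $g$ is bounded above and takes a negative value, so $t>0$.

Under $P$, the event $S<t$ has probability at most 0.13. If $\int g\,dP\le0$, then Garnett's inequality with $Y_i=1+g(X_i)/t$ shows that it has probability at least 0.14. ∎

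We construct a cycle of distributions along which the expected score strictly decreases. One component runs the martingale backward. Meanwhile, a fresh copy of its final value gains weight through steps too small for $n$ observations to detect.

**The weights.** Let $N=\lceil100\sqrt n\,\rceil$. Consider a Markov chain $(k_j)$ on $\{0,\dots,N\}$ that starts at 0.

- From 0, it moves to 1 with probability $\lambda$ and otherwise stays.
- From $0<k<N$, it moves up with probability $(2k-1)/(4k)$ and otherwise moves down.
- The state $N$ is absorbing.

Put $W_j=k_j^2/(2N^2)\in[0,1/2]$. Away from 0, the increments of $W_j$ have mean zero.

For $\lambda=1$, let $\tau_k$ be the mean passage time from $k$ to $k+1$. Then $\tau_0=1$, and conditioning on the first step gives

$$\frac{\tau_k}{2k+1}=\frac{\tau_{k-1}}{2k-1}+\frac{4k}{4k^2-1}.$$

The mean absorption time is therefore at most $N^2(3+2\log N)$.

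Suppose, for a contradiction, that $J-2\ge2N^2(3+2\log N)$. By Markov's inequality, $\mathbb EW_{J-2}\ge1/4$ when $\lambda=1$. This mean is zero when $\lambda=0$. By continuity, we can choose $\lambda$ so that $\mathbb EW_{J-2}=1/4$.

**The cycle.** Let $M'$ be a copy of $M_J$, and take $(M_j)$, $M'$ and $(W_j)$ to be independent. Define

$$\begin{aligned}
P_j&=\tfrac14M_{J-j}+W_jM'+(\tfrac34-W_j)M_0, &&0\le j\le J-2,\\
Q_j&=\tfrac14M_{J-j}+W_{j+1}M'+(\tfrac34-W_{j+1})M_0, &&0\le j\le J-3,\\
P_{J-1}&=\tfrac14M_1+W_{J-2}M'+(\tfrac34-W_{J-2})M_0,\\
P_J&=\tfrac14M'+\tfrac34M_0 .
\end{aligned}$$

Then $P_0$ and $P_J$ have the same law. For each of the finitely many possible mixtures $P$, fix an approximating parameter $\theta(P)$ as in the hypothesis, and write $s_P$ for its score.

Measure squared Hellinger distance by $\sum(\sqrt p-\sqrt q)^2$. For the weight vectors of $P_j$ and $Q_j$, it is at most $3/(2N^2)$. Hence the $(n-1)$-fold products of $P_j$ and $Q_j$ are within $\sqrt{3n/(2N^2)}<0.013$ in total variation. The approximation by $\theta(\cdot)$ adds at most 0.005. So Lemma C.1 applies with $\theta\in\{\theta(P_j),\theta(Q_j)\}$ and $P\in\{P_j,Q_j\}$.

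It follows that $\theta(P_j)$ and $\theta(Q_j)$ are not far, since otherwise the lemma would give one integral both signs. On the other hand, $\theta(Q_j)$ and $\theta(P_{j+1})$ are at distance at least $17\varepsilon/4-2\varepsilon>2\varepsilon$. Thus $\theta(P_j)$ and $\theta(P_{j+1})$ are far for $j\le J-3$.

In the same way, $\theta(P_{J-2})$ and $\theta(P_{J-1})$ are more than $2\varepsilon$ apart. At least one of them is therefore far from $\theta(P_J)$.

Since $P_0$ and $P_J$ are independent, all possible values of the $\theta(P_j)$ are connected by chains of far pairs. Subtract one of their scores from all scores. By Lemma C.1, every $s_{P_j}$ is then bounded. Put $V(P)=\int s_P\,dP$.

**The expected score decreases.** For $j\le J-3$, Lemma C.1 gives

$$\int s_{P_j}\,dQ_j>\int s_{P_{j+1}}\,dQ_j .$$

The left side has expectation $\mathbb EV(P_j)$. When $W_j>0$, this is because the increment of the weight has mean zero. When $W_j=0$, it is because $P_j$ does not involve $M'$ and $\mathbb EM'=M_0$. The right side has expectation $\mathbb EV(P_{j+1})$, by the martingale property of $(M_j)$. Therefore $\mathbb EV(P_0)>\mathbb EV(P_{J-2})$.

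Now condition on $\mathcal G=\sigma(M_1,W_{J-2},M')$, and note that $\mathbb E[P_{J-2}\mid\mathcal G]=P_{J-1}$. If $\theta(P_{J-1})$ is far from $\theta(P_J)$, two applications of Lemma C.1 give

$$\mathbb E[V(P_{J-2})\mid\mathcal G]>V(P_{J-1})>\int s_{P_J}\,dP_{J-1}.$$

Otherwise $\theta(P_{J-2})$ is far from $\theta(P_J)$, and one application gives the inequality between the outer terms.

Finally, $\mathbb E[P_{J-1}\mid M']=P_J$, because $\mathbb EW_{J-2}=1/4$. Hence

$$\mathbb EV(P_0)>\mathbb EV(P_{J-2})>\mathbb EV(P_J)=\mathbb EV(P_0),$$

a contradiction. So $J<2+2N^2(3+2\log N)\le Cn\log n$. ∎

## D. Proofs for the Examples

**Proof of Corollary 4.1.** For the lower bound, we may assume that $\gamma=17\varepsilon\le1/6$. Split the coordinates into $\lfloor d/2\rfloor$ independent pairs, and let any remaining coordinate be uniform. Give each pair the law $(1+m_1x_1+m_2x_2)/4$, where $\|m\|_2\le1/2$.

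Start every pair at $m=0$, and update one pair at a time. An update replaces $m$ by $m\pm v$ with equal probabilities, where $v\perp m$ and $\|v\|_2=3\gamma$. The joint distribution is then a martingale. Each step changes some marginal probability by at least $3\gamma/(2\sqrt2)>\gamma$, and increases $\|m\|_2^2$ by exactly $9\gamma^2$. We can therefore take

$$J=\lfloor d/2\rfloor\,\lfloor1/(36\gamma^2)\rfloor .$$

Theorem 3.3 gives $d/\varepsilon^2\le Cn\log n$.

For the upper bound, let $m_\theta=\mathbb E_\theta X$ and $s_\theta(x)=-\|x-m_\theta\|_2^2$. The set $\{\theta:\|m_\theta-\bar X\|_2\le C\sqrt{d/n}\}$ has the form (1). We have $\mathbb E_\theta\|\bar X-m_\theta\|_2^2\le d/n$, and one replacement moves $\bar X$ by at most $2\sqrt d/n$. Markov's inequality gives the stated accuracy.

The last claim follows from Hoeffding's inequality and a union bound over the coordinates. ∎

**Proof of Corollary 5.1.** For the lower bound, run a walk $c_0=i,c_1,\dots,c_J$ with $J=\lfloor L\rfloor$. Each step goes to one of $m$ equally spaced points on the hyperbolic circle of radius 1, chosen uniformly. Put $M_j=\mathbb E[K_{c_J}\mid c_0,\dots,c_j]$.

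Lemma A.1(iii) gives $\mathrm{TV}(M_j,K_{c_j})\le2J\,2^{-m}$, and Lemma A.1(ii) gives $\mathrm{TV}(K_{c_j},K_{c_{j-1}})\ge1/5$. For large $m$, Theorem 3.3 therefore applies with $\varepsilon=0.01$. It yields $\lfloor L\rfloor\le Cn\log n$.

For the upper bound, take $s_\theta=\log f_\theta$. Any two of these scores differ by at most $2L$. Round the components to a hyperbolic net of mesh $1/(Cn)$, and round the weights to precision $e^{-2L}/(Cn)$. This gives a finite set $\mathcal N\subset\mathcal M_L$ with $\log|\mathcal N|\le C(L+\log n)$ that approximates every log density uniformly to within $1/n$.

Put $\Lambda=\log(100|\mathcal N|)$. The Hellinger affinity of two distributions is at most $1-\mathrm{TV}^2/2$. Apply Markov's inequality to the square root of the likelihood ratio, and take a union bound over $\mathcal N$. With probability at least 0.99 under $\theta$,

$$S_{\theta'}-S_\theta\le2\Lambda-n\,\mathrm{TV}(F_\theta,F_{\theta'})^2\qquad\text{for all }\theta'\in\mathcal N .$$

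Passing to a general $\theta'$ and replacing one observation gives

$$S_{\theta'}-S_\theta\le\Lambda'-n\big(\mathrm{TV}(F_\theta,F_{\theta'})-1/n\big)_+^2,\qquad \Lambda'=2\Lambda+4L+1 .$$

On this event, the set $\{\theta':S_{\theta'}\ge\sup_{\theta_1}S_{\theta_1}-\Lambda'\}$ contains $\theta$ and has radius at most $\sqrt{2\Lambda'/n}+1/n$. This is at most 0.01 once $n\ge CL$. ∎
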